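# A Short Proof of the Equivalence Between Storage Repair and Wiretap Beamforming

Claude

*Autonomous unpublished manuscript*

*Abstract*—Papailiopoulos and Dimakis connected *i)* minimizing the overhead of linear repair of a systematic node in a maximum-distance separable (MDS) code with *ii)* maximizing the secure degrees of freedom (S-DoF), defined by ranks, of linear beamforming in a multiple-access compound wiretap channel. They showed that the two problems are equivalent when the code meets the cut-set bound or the channel meets the S-DoF outer bound. We derive both directions from one rank inequality. The proof uses no cut-set theorem, works over any field, and identifies the common optimizers. It needs the interference blocks to be invertible, as they are for every MDS code and almost every channel. The same inequality sharpens their bounds for suboptimal strategies. We also give a self-contained proof of their application: for $L$ single-antenna users with known, independent, continuously distributed time-varying gains, the rank-defined S-DoF tends to $\frac{L-1}{L}$ for any fixed number of eavesdroppers.

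## I. INTRODUCTION

Interference alignment confines several unwanted signals to one small subspace. In wireless networks it frees dimensions for the desired signal [2], and in wiretap channels it limits what an eavesdropper can observe [3], [4]. In distributed storage it reduces the download needed to rebuild a lost node [5]–[8], which cannot fall below the cut-set bound of [9].

Papailiopoulos and Dimakis [1] wrote the storage and wiretap problems as rank minimizations with a common constraint. Repair minimizes a sum of ranks, while secrecy minimizes the largest of the same ranks. Their main result [1, Theorems 1 and 2] is that the two problems are equivalent for optimal codes and for channels with full S-DoF.

Their proof, the only one we know, is already brief. It treats the two directions separately. Each is a chain of equalities between optimal values, resting on the cut-set analysis of [9] in one direction and on an S-DoF outer bound in the other. Two further arguments give bounds for suboptimal codes and channels. Their single-antenna application takes its rank estimates from [7], [8].

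**Our contributions**: We replace the two directions and the separate bounds by one observation about an individual strategy. With $L$ parity nodes or users, *the useful rank is at most $L$ times each interference rank*. This yields the lower bound on the overhead, the outer bound on the S-DoF, and the fact that the same strategies attain both (Theorem 1). It also compares the distances of a strategy from the two bounds (Theorem 3). For completeness we prove the single-antenna application directly (Theorem 2). No proof below relies on a result of [1] or of the storage or alignment literature.

The ingredients have precedents. The lower bound on each interference rank is stated for codes by Tamo, Wang and Bruck [10, Sec. II], and for eavesdroppers in [1, Sec. III]. The necessity of alignment in optimal repair is due to Shah, Rashmi, Kumar and Ramchandran [6]. Our simplification is to use that bound once, for both costs together. In Theorem 2, the monomial beamformers are those of Cadambe and Jafar [2], selected by total degree as in [11, Sec. 4.6]. The determinant fact used there is a form of [12, Lemma 1], for which we give the standard permutation-expansion argument in place of an induction.

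## II. REPAIR OF A SYSTEMATIC NODE

We first fix notation that serves both problems. Let $\mathbb F$ be a field, and let $L,K\ge2$ and $N\ge1$. An *array* $\mathbf B$ consists of blocks $\mathbf B_u^{(l)}\in\mathbb F^{LN\times LN}$, in rows $u=1,\dots,K$ and columns $l=1,\dots,L$. A *strategy* $\mathbf X$ consists of matrices $\mathbf X^{(1)},\dots,\mathbf X^{(L)}\in\mathbb F^{LN\times N}$. Put

$$\mathbf S_u=\big[\mathbf B_u^{(1)}\mathbf X^{(1)}\ \cdots\ \mathbf B_u^{(L)}\mathbf X^{(L)}\big],\qquad r_u=\operatorname{rank}\mathbf S_u .$$

We call $\mathbf X$ *feasible* if $r_1=LN$. We call $\mathbf B$ *regular* if $\mathbf B_u^{(l)}$ is invertible for all $u\ge2$ and all $l$.

An $(n,k)_\beta$ code is an array $\mathbf A$ with $L=n-k$, $K=k$ and $N=\beta$. Systematic node $u$ stores $\mathbf f_u\in\mathbb F^{LN}$, and parity node $l$ stores $\sum_u(\mathbf A_u^{(l)})^T\mathbf f_u$. The code is MDS if any $k$ nodes determine the file. The following criterion is standard.

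*Lemma 1:* A code is MDS if and only if all its square block submatrices are invertible. In particular, every block of an MDS code is invertible.

Suppose systematic node $i$ fails. Let $\mathbf B=\mathbf P_i\mathbf A$ be the array with block row $i$ moved to the top, and relabel the pieces accordingly. Parity node $l$ multiplies its contents by $(\mathbf X^{(l)})^T$ and sends the result, so the newcomer receives $\sum_u\mathbf S_u^T\mathbf f_u$. Each surviving systematic node $u$ sends $r_u$ symbols to cancel its own term. The lost piece is then recoverable exactly when $\mathbf X$ is feasible. The overhead, or download per lost symbol, is

$$\delta(\mathbf X)=1+\frac1{LN}\sum_{u\ge2}r_u. \tag{1}$$

The repair problem of [1] is therefore

$$\mathcal R(\mathbf B):\qquad \text{minimize }\sum_{u\ge2}r_u\ \text{ over feasible }\mathbf X .$$

An MDS code is *optimal* if, for every $i$, some feasible strategy for $\mathbf P_i\mathbf A$ has overhead

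$$\delta^*=\frac{n-1}{n-k}=1+\frac{K-1}{L}.$$

We use $\delta^*$ only as a number and do not assume that it is a lower bound.

## III. THE COMPOUND WIRETAP CHANNEL WITH SEVERAL USERS

A channel with $L$ users, one legitimate receiver and $K-1$ eavesdroppers is a real array $\mathbf B=\mathbf H$, known to the users. User $l$ sends $N$ symbols through the beamformer $\mathbf X^{(l)}$. Receiver $u$ observes $\mathbf S_u$ applied to the stacked symbols, plus Gaussian noise. Receiver $1$ is the legitimate one. As in [1, Eq. (11)], the S-DoF of a strategy is

$$\eta(\mathbf X)=\frac1{LN}\Big[r_1-\max_{u\ge2}r_u\Big]^+, \tag{2}$$

and the beamforming problem is

$$\mathcal V(\mathbf B):\qquad \text{minimize }\max_{u\ge2}r_u\ \text{ over feasible }\mathbf X .$$

Both definitions make sense over any field. We write $\eta^*=\frac{L-1}{L}$.

The power normalization of [1] requires $(\mathbf X^{(l)})^T\mathbf X^{(l)}=\frac PN\mathbf I$. In a feasible strategy each $\mathbf X^{(l)}$ has full column rank. The normalization can thus be met by an invertible right factor, which changes no $r_u$.

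Throughout, S-DoF means the quantity (2). We claim no converse for arbitrary signaling. Indeed, with constant gains and one eavesdropper, cooperative jamming exceeds $\eta^*$ [13].

The model of [1] draws the channel entries from a continuous distribution, which gives regularity.

*Lemma 2:* Suppose the entries of $\mathbf H$ are independent and continuously distributed, or its blocks are diagonal with such diagonal entries. Then almost surely every square block submatrix of $\mathbf H$ is invertible.

## IV. CONNECTING THE TWO PROBLEMS

We compare the problems on the same array over the same field. The comparison rests on the inequality

$$r_1\le L\,r_u\qquad(u\ge2), \tag{3}$$

which holds for every strategy on a regular array. Call a strategy *aligned* if it is feasible and $r_2=\dots=r_K=N$. All proofs are in the Appendix.

### A. The Equivalence

*Theorem 1:* Let $\mathbf B$ be a regular array over any field. Every feasible strategy has $\delta\ge\delta^*$, and every strategy has $\eta\le\eta^*$. For a strategy $\mathbf X$, the following are equivalent:

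- (a) $\mathbf X$ is feasible and $\delta(\mathbf X)=\delta^*$;
- (b) $\eta(\mathbf X)=\eta^*$;
- (c) $\mathbf X$ is aligned.

If such a strategy exists, then $\mathcal R(\mathbf B)$ and $\mathcal V(\mathbf B)$ have the same optimal solutions, namely the aligned strategies. Their optimal values are $(K-1)N$ and $N$, respectively.

The next two statements are Theorems 1 and 2 of [1], together with their corollaries.

*Corollary 1 (code to channel):* Let $\mathbf A$ be an optimal $(n,k)_\beta$ MDS code. For every $i\in\{1,\dots,k\}$, the problems $\mathcal R(\mathbf P_i\mathbf A)$ and $\mathcal V(\mathbf P_i\mathbf A)$ have the same optimal solutions. If $\mathbb F=\mathbb R$, each channel $\mathbf P_i\mathbf A$ attains $\frac{n-k-1}{n-k}$ S-DoF.

*Corollary 2 (channel to code):* Let $\mathbf H$ be a regular channel on which $\frac{L-1}{L}$ S-DoF is attained. Then $\mathcal V(\mathbf H)$ and $\mathcal R(\mathbf H)$ have the same optimal solutions. Each of them repairs node $1$ of the $(L+K,K)_N$ code $\mathbf A=\mathbf H$ with overhead $\frac{L+K-1}{L}$. In the random model of Lemma 2, $\mathbf H$ is almost surely regular and this code is almost surely MDS.

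The excluded case $L=1$ is trivial. There every feasible strategy on a regular array has all ranks equal to $N$, so both costs are constant.

Neither regularity nor attainment can be dropped from Theorem 1. In the two examples below, $\mathbb F=\mathbb R$, $L=2$, $K=3$ and $N=1$, so a strategy is a pair of vectors $\mathbf x,\mathbf x'\in\mathbb R^2$.

*Example 1*: Take the block rows $(\mathbf I,\mathbf I)$, $(\mathbf E,\mathbf E)$, $(\mathbf E,\mathbf 0)$, where $\mathbf E=\operatorname{diag}(1,0)$. Every feasible strategy has $r_2=1$ and $r_3\le1$, so it attains $\eta^*$ and solves $\mathcal V$. Only those with $\mathbf E\mathbf x=\mathbf 0$ solve $\mathcal R$.

*Example 2*: Take the block rows $(\mathbf I,\mathbf I+\mathbf J)$, $(\mathbf I,\mathbf I)$, $(\mathbf I,\mathbf J)$, where $\mathbf J$ is rotation by $90^\circ$. This array is regular. Alignment would make $\mathbf x$ a real eigenvector of

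$$(\mathbf B_3^{(1)})^{-1}\mathbf B_3^{(2)}(\mathbf B_2^{(2)})^{-1}\mathbf B_2^{(1)}=\mathbf J,$$

which is impossible. Hence every feasible strategy has maximum rank $2$ and solves $\mathcal V$. With $\mathbf x=(1,0)^T$, the feasible choices $\mathbf x'=(1,0)^T$ and $\mathbf x'=(1,2)^T$ have rank sums $3$ and $4$, so the second does not solve $\mathcal R$.

The absence of real eigenvectors in Example 2 survives small perturbations. A Gaussian array therefore has no aligned strategy with positive probability. For this reason we do not assert the unnumbered remark in [1, Sec. IV-A] that a random channel gives an optimal code.

We turn to the application in [1, Example 1]. When all terminals have one antenna and the gains vary in time, $LN$ channel uses form an array with blocks

$$\mathbf H_u^{(l)}=\operatorname{diag}\big(h_u^{(l)}(1),\dots,h_u^{(l)}(LN)\big).$$

*Theorem 2:* Let $m=L(K-1)$, $d\ge1$ and $N=\binom{d+m-1}{m-1}$. If the gains $h_u^{(l)}(t)$ are independent and continuously distributed, then almost surely

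$$\frac{L-1}{L}-\frac{m-1}{L(d+1)}\ \le\ \max_{\mathbf X}\eta(\mathbf X)\ \le\ \frac{L-1}{L}.$$

The upper bound holds for every $N$. Thus, for fixed $L$ and $K$, the supremum of (2) over strategies and extension lengths is almost surely $\frac{L-1}{L}$.

### B. Bounds for General Codes and Channels

When no aligned strategy exists, the two objectives still control each other.

*Theorem 3:* For every regular array and every feasible strategy,

$$0\le\eta^*-\eta\le\delta-\delta^*\le(K-1)(\eta^*-\eta). \tag{4}$$

The same inequalities hold for the smallest $\delta$ and the largest $\eta$ over feasible strategies, provided one exists.

The last two inequalities in (4) rearrange to

$$2-\eta+\frac{K-2}{L}\ \le\ \delta\ \le\ 1+(K-1)(1-\eta).$$

Lemmas 3 and 5 of [1] give these bounds without the term $\frac{K-2}{L}$. They compare the sum and the maximum of the ranks $r_u$, whereas we compare the sum and the maximum of the excesses $r_u-N$. With the extra term, both bounds are exact for aligned strategies.

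## V. CONCLUSIONS

On a regular array, feasibility forces every interference rank to be at least $N$. An optimal code and a channel with full S-DoF each supply a strategy that meets all these bounds at once. The sum and the maximum of the ranks then have the same minimizers, which is the equivalence of [1].

## APPENDIX

**Proof of Theorem 1**: For $u\ge2$, regularity gives

$$r_1\le\sum_{l=1}^L\operatorname{rank}\mathbf X^{(l)}=\sum_{l=1}^L\operatorname{rank}\big(\mathbf B_u^{(l)}\mathbf X^{(l)}\big)\le L\,r_u,$$

which is (3). A feasible strategy thus has $r_u\ge N$ for all $u\ge2$. Hence

$$\sum_{u\ge2}r_u\ge(K-1)N\qquad\text{and}\qquad\max_{u\ge2}r_u\ge N,$$

and each is an equality exactly when the strategy is aligned. This proves $\delta\ge\delta^*$, the equivalence of (a) and (c), and the assertion about optimal solutions and values.

For an arbitrary strategy, (3) gives $LN\eta\le(1-\frac1L)r_1\le(L-1)N$. So $\eta\le\eta^*$, and equality forces $r_1=LN$ and then $\max_{u\ge2}r_u=N$. Thus (b) implies (c). The converse is immediate from (2). □

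**Proof of Corollaries 1 and 2**: In Corollary 1, $\mathbf P_i\mathbf A$ is regular by Lemma 1, and optimality supplies a strategy satisfying (a). In Corollary 2, the hypothesis supplies one satisfying (b). Apply Theorem 1 in each case. The last sentence of Corollary 2 follows from Lemmas 1 and 2. □

**Proof of Lemma 1**: Choose $j$ parity nodes and $K-j$ systematic nodes, and subtract the known pieces from the parities. What remains is a square linear system in the $j$ missing pieces. Its matrix is the transpose of the block submatrix indexed by those pieces and parities. Every square block submatrix arises in this way. □

**Proof of Lemma 2**: A nonzero polynomial in independent, continuously distributed variables is almost surely nonzero. This follows by induction on the number of variables, since a nonzero polynomial in one variable has finitely many roots. The determinant of a square block submatrix is a nonzero polynomial, because it equals $1$ when the diagonal blocks are identities and the others vanish. There are finitely many such submatrices. □

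**Proof of Theorem 2**: The upper bound follows from Lemma 2 and Theorem 1.

For the lower bound, let $\mathbf z_t\in\mathbb R^m$ list the eavesdropper gains at time $t$. Let $\mathbf M_j$ have a row for each $t\in\{1,\dots,LN\}$ and a column for each monomial $\mu$ of degree $j$ in $m$ variables, with entries $\mu(\mathbf z_t)$. The matrix $\mathbf M_d$ has $N$ columns. Set $\mathbf X^{(l)}=\mathbf M_d$ for every $l$.

An eavesdropper block multiplies each monomial by one of the variables. So for $u\ge2$, every column of $\mathbf S_u$ is a column of $\mathbf M_{d+1}$, and

$$r_u\le\binom{d+m}{m-1}=N\Big(1+\frac{m-1}{d+1}\Big).$$

The entry of $\mathbf S_1$ in row $t$ and column $(l,\mu)$ is $h_1^{(l)}(t)\,\mu(\mathbf z_t)$. The entries of one row are distinct monomials in the gains, and different rows use disjoint sets of gains. Each term in the permutation expansion of $\det\mathbf S_1$ therefore determines its permutation, and no terms cancel. The determinant is a nonzero polynomial, so $r_1=LN$ almost surely, as in the proof of Lemma 2. Substituting these ranks in (2) gives the lower bound. □

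**Proof of Theorem 3**: For a feasible strategy, put $e_u=(r_u-N)/(LN)$ for $u\ge2$. These numbers are nonnegative by (3). Since $r_u\le LN=r_1$, equations (1) and (2) read

$$\delta-\delta^*=\sum_{u\ge2}e_u,\qquad \eta^*-\eta=\max_{u\ge2}e_u .$$

The sum of $K-1$ nonnegative numbers lies between their maximum and $K-1$ times their maximum, which is (4). For the optimal values, apply the middle inequality of (4) to a solution of $\mathcal R$, and the outer two to a solution of $\mathcal V$. □

### REFERENCES

[1] D. S. Papailiopoulos and A. G. Dimakis, "Distributed storage codes meet multiple-access wiretap channels," arXiv:1010.0485, 2010.

[2] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the $K$-user interference channel," *IEEE Trans. Inform. Theory*, vol. 54, pp. 3425–3441, 2008.

[3] A. Khisti, "Interference alignment for the multi-antenna compound wiretap channel," arXiv:1002.4548, 2010.

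[4] G. Bagherikaram, A. S. Motahari, and A. K. Khandani, "On the secure degrees-of-freedom of the multiple-access-channel," arXiv:1003.0729, 2010.

[5] Y. Wu and A. G. Dimakis, "Reducing repair traffic for erasure coding-based storage via interference alignment," in *Proc. IEEE ISIT*, 2009.

[6] N. B. Shah, K. V. Rashmi, P. V. Kumar, and K. Ramchandran, "Interference alignment in regenerating codes for distributed storage: Necessity and code constructions," arXiv:1005.1634, 2010.

[7] V. R. Cadambe, S. A. Jafar, and H. Maleki, "Distributed data storage with minimum storage regenerating codes – exact and functional repair are asymptotically equally efficient," arXiv:1004.4299, 2010.

[8] C. Suh and K. Ramchandran, "On the existence of optimal exact-repair MDS codes for distributed storage," arXiv:1004.4663, 2010.

[9] A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright, and K. Ramchandran, "Network coding for distributed storage systems," *IEEE Trans. Inform. Theory*, vol. 56, pp. 4539–4551, 2010.

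[10] I. Tamo, Z. Wang, and J. Bruck, "Access vs. bandwidth in codes for storage," arXiv:1303.3668, 2013.

[11] S. A. Jafar, "Interference alignment – a new look at signal dimensions in a communication network," *Found. Trends Commun. Inform. Theory*, vol. 7, no. 1, pp. 1–134, 2011.

[12] V. R. Cadambe and S. A. Jafar, "Degrees of freedom of wireless X networks," arXiv:0711.2824, 2007.

[13] J. Xie and S. Ulukus, "Secure degrees of freedom of one-hop wireless networks," arXiv:1209.5370, 2012.
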